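# Mechanisms of Finite Strategic Depth

Claude

*Autonomous unpublished manuscript*

**Abstract.** Börgers and Li call a mechanism strategically simple if first-order beliefs suffice for optimal choices. We ask which numbers of orders of belief a finite mechanism can require. For their mechanisms and rich domains, if any finite number of orders suffices, then one order suffices. This is one case of a classification that covers open private-value domains and finite mechanisms in which every strategy is sometimes strictly optimal. The number of orders needed by an equilibrium that uses all strategies is the number of vertices on the longest walk in a finite graph. We bound its finite values in terms of the linear spans of the agents' utility domains. For example, with $n$ agents, equal spans, and independent beliefs, the bound is $n-1$. The bounds are exact when lotteries are allowed and each span has dimension at least three.

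## 1. Introduction

A participant in a mechanism may be able to choose without forming any beliefs. She may instead need beliefs about the other agents' preferences, or also about their beliefs, and so on. Börgers and Li [3] draw a line after the first order, and call the mechanisms below the line "strategically simple." They acknowledge that the line could be drawn elsewhere, and leave open the study of mechanisms in which the first $k$ orders matter.

One might expect a scale of ever larger classes of mechanisms, along which a designer trades simplicity for flexibility. We ask whether there is such a scale. Call the number of orders of belief that a mechanism requires its "depth." In a given environment, which numbers are depths of mechanisms?

In the setting of Börgers and Li's characterization theorem, the depth can only be zero, one, or infinite. Depth zero corresponds to dominant strategy mechanisms, and depth one to the remaining strategically simple mechanisms. A designer who will tolerate a hundred orders of belief therefore has the same mechanisms at her disposal as one who tolerates only the first.

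The reason is a symmetry. Suppose Ann's choice between two strategies depends on how Bob resolves a choice that in turn depends on his beliefs. Then the effect of Ann's choice on the outcome varies with Bob's choice. Equivalently, the effect of Bob's choice varies with Ann's. If Bob may care about everything that Ann may care about, some type of Bob must then predict Ann's choice, and the regress never ends.

The symmetry can fail in two ways. First, Ann's choice may only change the stakes of Bob's problem. This does not affect Bob if he regards Ann's type as independent of the other types. Second, Bob may not care about the aspect of the outcome in which the two choices interact.

We determine exactly how much depth these two possibilities create, for open utility domains and finite mechanisms in which each strategy is sometimes strictly optimal. Independence alone raises the maximal finite depth from $1$ to $n-1$, because no agent can appear twice in a chain of reasoning that ends. Differences in what agents care about matter only through inclusions among the linear spans of their utility domains. The mechanisms that attain the general bounds use lotteries, and need spans of dimension at least three.

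Section 2 contains definitions and Section 3 an example. Section 4 characterizes depth and classifies its possible values. Section 5 applies the results to strategic simplicity, and Section 6 to trade and auctions. Sections 7 and 8 discuss related work and limitations. Proofs are in the appendices.

## 2. Definitions

There are $n\geq 2$ agents and a finite set $A$ of outcomes. Agent $i$ knows her own vNM utility function, which belongs to a non-empty set $\mathbf U_i\subseteq\mathbb R^A$. Instead of normalizing utility, we take $\mathbf U_i$ to be closed under positive affine transformations. Let $V_i$ be its linear span, which contains the constant functions.

We assume throughout that the domain is **open**: each $\mathbf U_i$ is an open subset of $V_i$. The domain is **rich** if each $\mathbf U_i$ consists of all utility functions that represent some member of a given set of strict orderings of $A$. This is the domain assumption of [3, Theorem 1]. Rich domains are open, with $V_i=\mathbb R^A$.

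A mechanism consists of finite strategy sets $S_i$ and an outcome function $g:\prod_i S_i\to\Delta(A)$. It is deterministic if all these lotteries are degenerate.

We consider two regimes. With **correlated beliefs**, an agent's belief about the others may be any joint distribution. With **independent beliefs**, it must be a product distribution. This applies to beliefs about types and to beliefs about strategies. We call the latter "strategic beliefs." Every definition below refers to a fixed regime.

**Definition 1.** A mechanism is "trim" if every strategy of every agent $i$ is the unique best response for some $u\in\mathbf U_i$ and some strategic belief.

With correlated beliefs and a rich domain, all mechanisms that satisfy the conventions of [3] are trim (Claim C.1). Two strategies of agent $i$ are "duplicates" if they give her the same utility for all $u\in\mathbf U_i$ and all $s_{-i}$. A trim mechanism has no duplicates.

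Each agent has a non-empty set $T_i$ of types. A type $t\in T_i$ has a utility function $u(t)\in\mathbf U_i$ and a finitely supported belief on $T_{-i}$. We assume that the type space is **complete**: every such pair of a utility function and a belief belongs to some type. The belief hierarchies generated by all finite type spaces provide an example.

All types of an agent "agree to order $-1$." Two types "agree to order $m+1$" if they have the same utility function and assign the same probability to every set $\prod_{j\ne i}E_j$, where each $E_j$ is an equivalence class of agreement to order $m$. Thus order $0$ refers to utility functions, order $1$ adds first-order beliefs, and so on.

An equilibrium is a profile of maps $\sigma_i:T_i\to\Delta(S_i)$ under which each type $t$ best responds to her induced strategic belief $p^\sigma(t)$. It "has order $k$" if types that agree to order $k$ make the same choice. It "has full range" if every pure strategy is played with probability one by some type.

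**Definition 2.** The "depth" of a trim mechanism is the smallest $k\geq0$ for which it has a full-range equilibrium of order $k$. The depth is infinite if there is no such $k$.

The full-range condition ensures that we measure the given mechanism and not a smaller one contained in it. For instance, it prevents a double auction from counting as simple merely because the traders could treat it as a posted price. Corollary 1 covers pure equilibria without full range, and Section 5 gives a formulation that does not use equilibrium.

## 3. An Example

Suppose there are at least three outcomes, and all strict preferences are possible. Fix outcomes $a_1,\dots,a_{n+1}$, any three consecutive ones of which are distinct. In the **stopping mechanism**, each agent says "stop" or "pass." The outcome is $a_i$ if $i$ is the lowest-numbered agent who stops, and $a_{n+1}$ if everyone passes.

Let $n=3$. Agent 3 has a dominant strategy. If agent 2 holds the strategic belief $p$ about agents 1 and 3, her gain from stopping is

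$$p(\text{pass},\text{stop})\,[u(a_2)-u(a_3)]+p(\text{pass},\text{pass})\,[u(a_2)-u(a_4)].\tag{1}$$

With independent beliefs, the probability that agent 1 passes factors out of (1). Agent 2 then needs only her belief about agent 3's preference, and agent 1 needs two orders of belief.

With correlated beliefs, agent 2 must assess agent 3's preference conditional on agent 1's passing. She must therefore predict agent 1, who must predict her. Börgers and Li [3, Section 8] observed this effect in a sequential veto mechanism, where it makes two orders insufficient. In the stopping mechanism, no finite number is sufficient.

**Proposition 1.** *The stopping mechanism is trim in both regimes. With independent beliefs its depth is $n-1$. With correlated beliefs and $n\geq3$ its depth is infinite.*

## 4. Characterization

We associate a finite directed graph with each mechanism that has no duplicates. Its vertices are the boundaries across which a change of belief changes a best response. An arrow records that the way one agent resolves such a choice can move another agent across her boundary.

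Fix agent $i$. We use several blocks of variables. One block consists of linear coordinates on $V_i$. With correlated beliefs there is one further block, $(p(s_{-i}))_{s_{-i}\in S_{-i}}$. With independent beliefs there is instead a block $p_j=(p_j(s_j))_{s_j\in S_j}$ for each $j\neq i$.

Let $\Omega_i$ be the open set on which $u\in\mathbf U_i$ and all belief variables are positive. We do not require belief blocks to sum to one, because rescaling them does not affect best responses.

For distinct $s,s'\in S_i$, the expected utility of $s$ minus that of $s'$ is a non-zero polynomial $D_{ss'}$ that is linear in each block. Hence every factor of $D_{ss'}$ is linear in some blocks and free of the others. In any factorization, different factors involve disjoint sets of blocks. Let $\mathcal F_i$ be the finite set of irreducible real factors of the polynomials $D_{ss'}$, with one representative chosen from each class of scalar multiples.

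A point of $\Omega_i$ is a "wall point" of $F\in\mathcal F_i$ if, at that point, $F$ vanishes, no other member of $\mathcal F_i$ vanishes, and $F$ has a non-zero derivative in some belief variable. In a small ball around a wall point, one strategy $s$ is the unique best response wherever $F>0$, and one strategy $s'$ is the unique best response wherever $F<0$.

**Definition 3.** If $s\ne s'$, we call $x=(i,F,s,s')$ a "switch," with owner $i$ and pair $\{s,s'\}$. We write $F_x=F$ and $D_x=D_{ss'}$.

The polynomial $F_x$ divides $D_x$, because $D_x$ changes sign in the ball.

Let $y=(j,F',r,r')$ be a switch with $j\neq i$. A "$y$-direction" in agent $i$'s belief variables moves weight from $r'$ to $r$. With independent beliefs it is the vector $e_r-e_{r'}$ in block $p_j$, where $e$ denotes a unit vector. With correlated beliefs it is any of the vectors $e_{(r,s_{-ij})}-e_{(r',s_{-ij})}$.

**Definition 4.** The "dependence graph" has the switches as vertices. It has an arrow $x\to y$ if the owners differ and the directional derivative $\partial_\delta F_x$ is a non-zero polynomial for some $y$-direction $\delta$.

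**Theorem 1.** *On an open domain, and in either regime, the depth of a trim mechanism is the supremum of the number of vertices, counted with repetition, on a directed walk in its dependence graph. It is zero if there are no switches, and infinite if and only if there is a cycle.*

In particular, depth does not depend on the choice of the complete type space.

We can now say which depths occur. Define $d^*$ by the following table, in which a "chain" is a family totally ordered by inclusion.

| The spans $V_1,\dots,V_n$ | Correlated beliefs | Independent beliefs |
|---|:-:|:-:|
| All are equal | $1$ | $n-1$ |
| All but one equal $V$, and that one is a proper subspace of $V$ | $2$ | $2n-2$ |
| Any other chain, with $r$ distinct members | $r$ | $\infty$ |
| Not a chain | $\infty$ | $\infty$ |

**Theorem 2.** *Suppose the domain is open.*

1. *If a trim mechanism has finite depth, then its depth is at most $d^*$.*
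2. *Suppose also that $\dim V_i\geq3$ for every $i$. Then every integer $k$ with $0\le k\le d^*$ is the depth of some trim mechanism with lotteries as outcomes. There is also a trim mechanism of infinite depth.*

When the spans are equal, the bound also restricts the pure equilibria of arbitrary finite mechanisms. We only need to set aside types who are indifferent, since they could break ties using any feature of their beliefs, and types who consider such types possible, directly or at a higher order.

**Corollary 1.** *Suppose the domain is open and all spans are equal. Let $\sigma$ be a pure equilibrium of finite order of any finite mechanism. Let $T_i'\subseteq T_i$ be sets such that every type in $T_i'$ assigns probability one to $T'_{-i}$ and has a unique best response to $\sigma$. Then the restriction of $\sigma$ to these sets has order $1$ with correlated beliefs, and order $n-1$ with independent beliefs.*

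## 5. Strategic Simplicity

In this section beliefs are correlated, the domain is rich, and mechanisms are deterministic. Let $UD_i(u)$ be the set of strategies that are not weakly dominated, by a pure or mixed strategy, given $u$. We adopt the two conventions of [3]: there are no duplicates, and every strategy belongs to $UD_i(u)$ for some $u\in\mathbf U_i$.

A strategic belief is "compatible" with a Borel probability measure $\mu$ on $\mathbf U_{-i}$ if the two are the marginals of a joint distribution under which $s_j\in UD_j(u_j)$ for all $j\neq i$. The mechanism is **strategically simple** if, for all $i$, $u$, and $\mu$, some member of $UD_i(u)$ is a best response to every compatible strategic belief.

To extend this definition to higher orders, put $Z_i^0(t)=UD_i(u(t))$. A strategic belief is "$m$-compatible" with type $t$ if it and the belief of $t$ are the marginals of a joint distribution under which $s_j\in Z^m_j(t_j)$ for all $j\neq i$. Let $Z_i^{m+1}(t)$ consist of the members of $UD_i(u(t))$ that are best responses to some $m$-compatible belief.

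**Definition 5.** For $k\geq1$, a mechanism is "$k$-simple" if every type has an undominated strategy that is a best response to all strategic beliefs that are $(k-1)$-compatible with that type.

In words, $k$ orders of belief about utility functions and rationality are enough to identify an optimal choice.

**Theorem 3.** *Suppose the domain is rich and beliefs are correlated. For a deterministic mechanism that satisfies the two conventions, the following are equivalent:*

1. *It is strategically simple.*
2. *It is $k$-simple for some $k\geq1$.*
3. *It has a full-range equilibrium of finite order.*
4. *Its depth is at most one.*

*Its depth is zero if and only if it is a dominant strategy mechanism.*

On these domains, Börgers and Li [3, Theorem 1] show that strategic simplicity is equivalent to local dictatorship. This means that, for each profile of orderings, the outcome depends on a single agent's choice once strategies weakly dominated by pure strategies are removed. By Theorem 3, the same condition characterizes $k$-simplicity for every $k$. A failure of local dictatorship at one profile makes every finite number of orders insufficient. Their classifications of bilateral trade and voting mechanisms therefore hold unchanged for all finite orders.

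## 6. Trade and Auctions

Theorem 2 also covers quasi-linear domains, which are not rich. Suppose values and costs range over open intervals.

In bilateral trade with a balanced budget, an outcome specifies a quantity $q\in\{0,1\}$ and a transfer $\tau$ from a finite set. The buyer's utility is $vq-\tau$ and the seller's is $\tau-cq$. Both spans equal $\operatorname{span}\{1,q,\tau\}$. Every trim mechanism, with or without lotteries, thus has depth zero, one, or infinity.

In an auction, let $A$ consist of all combinations of a winner and a payment for each bidder, taken from a finite set with at least two elements. Then $V_i=\operatorname{span}\{1,q_i,\tau_i\}$, where $q_i$ indicates that $i$ wins and $\tau_i$ is her payment. These spans have dimension three and do not form a chain, so every depth occurs. The difference from bilateral trade is that the auctioneer can let one bidder bet on another's choice without affecting the latter.

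## 7. Related Literature

The closest work is Börgers and Li [3], who treat first-order beliefs and raise the question of higher orders. Their veto example suggested the distinction between our two regimes. Li [12] surveys this and other notions of simplicity. Bergemann and Morris [1] study implementation on all type spaces, whereas we ask how many orders of belief the resulting behavior can depend on.

The idea that sensitivity to beliefs propagates along chains of types goes back to Rubinstein [14]. Weinstein and Yildiz [15] develop it under the assumption that each action is dominant in some state. In [16] they study equilibria with full range on the universal type space, and we borrow that condition. Penta [13] and Chen, Takahashi, and Xiong [4] analyze rationalizability under general payoff uncertainty, and Gossner and Veiel [6] describe the recursive structure of best-reply hierarchies in finite games. The recursion in Appendix A is in the spirit of these papers. They take the game as given, while Theorem 2 determines the possible depths across all mechanisms for an environment.

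The dependence graph resembles the relevance graphs of Koller and Milch [11], which are derived from an influence diagram rather than from factors of payoff differences. The symmetry of cross effects on a shared outcome also underlies the impossibility theorem of Jehiel et al. [8] for ex post implementation. Our first construction in Appendix B adapts the familiar device of paying players to predict one another, as in Dekel, Fudenberg, and Morris [5] and in Kneeland's [10] ring games. The type spaces are those of Harsanyi [7], and the facts about unique factorization that we use can be found in Knapp [9].

## 8. Discussion

Our proofs use finite strategy sets, open utility domains, and complete type spaces. We have not determined the possible depths of infinite mechanisms, nor what happens when only types with a common prior are admitted. Apart from Proposition 1, the constructions use lotteries. On some domains, deterministic mechanisms might obey smaller bounds.

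With independent beliefs, our results concern the simplest full-range equilibrium, and so allow a convention for breaking ties. We do not claim an analogue of Theorem 3 for that regime. It would be useful to describe its mechanisms of finite depth as explicitly as local dictatorship describes them for correlated beliefs.

## Appendix A. Proof of Theorem 1

Unless stated otherwise, we assume only that the mechanism has no duplicates.

We define equivalence relations $\sim_m$ on each $S_i$. All strategies are related by $\sim_{-1}$. Write $p\equiv_m p'$ if the strategic beliefs $p$ and $p'$ assign the same probability to every product of $\sim_m$-classes. Let $\sim_{m+1}$ be the smallest equivalence relation that relates $s$ and $s'$ whenever they are the unique best responses at $(u,p)$ and $(u,p')$, respectively, for some $u\in\mathbf U_i$ and some $p\equiv_m p'$. By induction, $\sim_{m+1}$ refines $\sim_m$. We call $\sim_m$ "discrete" if it is equality for every agent.

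We also need a tie-breaking rule. The polynomials $D_{ss'}$ are non-zero, so there is a pair $(u^*,p^*)$ at which all of agent $i$'s strategies have different expected utilities. Put

$$u^\varepsilon=(1-\varepsilon)u+\varepsilon u^*,\qquad p^\varepsilon=(1-\varepsilon)p+\varepsilon p^*,$$

where independent beliefs are mixed factor by factor. Utility differences at $(u^\varepsilon,p^\varepsilon)$ are polynomials in $\varepsilon$ that do not vanish at $\varepsilon=1$. Hence one strategy $\beta_i(u,p)$ is the unique best response for all small $\varepsilon>0$. By continuity it is a best response at $(u,p)$. Openness gives $u^\varepsilon\in\mathbf U_i$ for small $\varepsilon$, and the perturbation preserves $\equiv_m$. Therefore

$$p\equiv_m p'\quad\Longrightarrow\quad\beta_i(u,p)\sim_{m+1}\beta_i(u,p').\tag{2}$$

**Claim A.1.** *If there is a full-range equilibrium of order $k$, then $\sim_k$ is discrete.*

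*Proof.* Call two strategies of an agent an "$m$-link" if they are played with probability one by types that agree to order $m$. Let $\approx_m$ be the equivalence relation generated by the $m$-links. Since $\approx_k$ is equality, it suffices to show that $s\sim_m s'$ implies $s\approx_m s'$. For $m=-1$ this follows from full range.

Suppose it holds for $m$. Let $s,s'$ be the unique best responses at $(u,p),(u,p')$, where $p\equiv_m p'$. Then $p$ and $p'$ agree on products of $\approx_m$-classes. Choose a rooted spanning tree of $m$-links in each such class. Starting from the leaves, transfer all probability from each strategy to its parent, one strategy at a time. These transfers preserve independence, and they turn $p$ and $p'$ into the same belief. We thus obtain a sequence $p=q_0,\dots,q_L=p'$ in which consecutive beliefs coincide once the two strategies of some $m$-link are identified.

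The beliefs $q_\ell^\varepsilon$ have the same property. For small $\varepsilon>0$, each pair $(u^\varepsilon,q_\ell^\varepsilon)$ has a unique best response $s^\ell$, with $s^0=s$ and $s^L=s'$.

Fix $\ell<L$ and the corresponding link. For every strategy of every opponent, select a type that plays it with probability one, so that the two types selected for the link agree to order $m$. Regard $q^\varepsilon_\ell$ and $q^\varepsilon_{\ell+1}$ as beliefs about the selected types. By completeness, agent $i$ has two types with these beliefs and with utility function $u^\varepsilon$. They agree to order $m+1$, and they must play $s^\ell$ and $s^{\ell+1}$. Hence $s\approx_{m+1}s'$. ∎

**Claim A.2.** *If the mechanism is trim and $\sim_k$ is discrete, then there is a pure full-range equilibrium of order $k$.*

*Proof.* Let $\sigma^{-1}$ be any constant pure strategy profile, and define

$$\sigma_i^{m+1}(t)=\beta_i\big(u(t),p^{\sigma^m}(t)\big).$$

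By induction, $\sigma^m$ has order $m$. By (2) and induction, $\sigma_i^m(t)\sim_m\sigma_i^{m+1}(t)$ for every $t$. Thus $\sigma^k=\sigma^{k+1}$, and $\sigma^k$ is an equilibrium.

To obtain full range, we show that the range of $\sigma^m_i$ meets every $\sim_m$-class. This is trivial for $m=-1$. Suppose it holds for $m$, and let $s$ be the unique best response at $(u,p)$. Replace each opposing strategy by a type whose choice under $\sigma^m$ is $\sim_m$-related to it. Completeness yields a type $t$ with $u(t)=u$ and $p^{\sigma^m}(t)\equiv_m p$. By (2), $\sigma^{m+1}_i(t)\sim_{m+1}s$. ∎

For $m\geq0$, let $W_m$ be the set of switches at which a walk with $m$ arrows starts.

**Claim A.3.** *For $m\geq0$, the relation $\sim_m$ on $S_i$ is the equivalence relation generated by the pairs of agent $i$'s switches in $W_m$.*

*Proof.* Call the coordinate directions of the belief variables "$(-1)$-directions." For $m\geq0$, an "$m$-direction" is a $y$-direction for some $y\in W_m$ owned by another agent. For every $m\geq-1$, a switch $x$ then belongs to $W_{m+1}$ if and only if $\partial_\delta F_x\not\equiv0$ for some $m$-direction $\delta$.

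We prove the claim for $m+1$, assuming it for $m$ if $m\geq0$. Two facts are then available. First, moving within $\Omega_i$ in an $m$-direction produces beliefs that, after rescaling, are related by $\equiv_m$. Second, if $p\equiv_m p'$, then the difference of their vectors of belief variables is a linear combination of $m$-directions. Both facts are trivial for $m=-1$. For $m\geq0$ they hold because the $\sim_m$-classes are the connected components of the pairs of switches in $W_m$.

*Step 1: The pair of any $x\in W_{m+1}$ is related by $\sim_{m+1}$.* Let $F=F_x$, and let $z$ be a wall point that defines $x$. Choose an $m$-direction $\delta$ with $H=\partial_\delta F\not\equiv0$. We show that $F$ has zeros arbitrarily near $z$ at which $H\neq0$.

Write $F=a\xi+b$, where $\xi$ is a belief variable, $a$ and $b$ are free of $\xi$, and $a(z)\neq0$. Write $H=c\xi+d$ in the same way. Near $z$, the zero set of $F$ is the graph $\xi=-b/a$. If $H$ vanished on it, the polynomial $aH-cF$, which is free of $\xi$, would vanish on an open set. Then $aH=cF$, so the irreducible polynomial $F$ would divide $a$ or $H$. This is impossible, because both are non-zero and have lower degree than $F$.

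Let $z'$ be such a zero. For small $\varepsilon$, the points $z'\pm\varepsilon\delta$ have the same utility function and give $F$ opposite signs. Their unique best responses form the pair of $x$, which is therefore related by $\sim_{m+1}$.

*Step 2: These pairs generate $\sim_{m+1}$.* Let $s,s'$ be the unique best responses at $(u,p),(u,p')$, with $p\equiv_m p'$. After mixing each belief block slightly with the uniform distribution, we may assume that both points lie in $\Omega_i$. By taking sufficiently small steps, we can join them by a polygonal path in $\Omega_i$ whose segments are parallel to $m$-directions.

Consider the following polynomials, where $\delta$ ranges over the directions of the segments:

- every $F\in\mathcal F_i$;
- every $\partial_\delta F$ that is not identically zero;
- every $F\,\partial_\delta F'-F'\,\partial_\delta F$, where $F,F'\in\mathcal F_i$ are distinct and neither derivative is identically zero.

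Polynomials of the last kind are non-zero, since otherwise $F$ would divide $\partial_\delta F$. We can therefore translate the whole path by an arbitrarily small vector, in utility and belief variables, so that none of the listed polynomials vanishes at any vertex. The path stays in the open set $\Omega_i$, and the best responses at its ends are unchanged.

Each $\delta$ lies in a single block. Hence $F(z+\lambda\delta)=F(z)+\lambda\,\partial_\delta F(z)$. On each segment, every $F$ is thus either a non-zero constant or a non-constant affine function, and no two of these functions share a root. The translated path therefore meets the zero sets of the members of $\mathcal F_i$ at finitely many points, all of which are wall points.

Elsewhere the best response is unique and locally constant. Each change of best response along the path is thus a switch with $\partial_\delta F\not\equiv0$, that is, a member of $W_{m+1}$. ∎

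**Completing the proof of Theorem 1.** By Claims A.1 and A.2, the depth is the smallest $k\geq0$ for which $\sim_k$ is discrete. By Claim A.3, this is the smallest $k$ for which $W_k$ is empty, that is, for which no walk has $k+1$ vertices. ∎

## Appendix B. Proof of Theorem 2

In the first three claims, the mechanism has no duplicates and its dependence graph has no cycle.

**Claim B.1.** *Suppose beliefs are correlated. If $x\to y$, with owners $i$ and $j$, then $V_i\not\subseteq V_j$.*

*Proof.* Let the pairs of $x$ and $y$ be $\{s,s'\}$ and $\{r,r'\}$. The single belief block occurs in $F_x$, so $D_x/F_x$ is free of belief variables. Hence $x\to y$ if and only if $\partial_\delta D_x\not\equiv0$ for some $y$-direction $\delta$. This means that, for some $s_{-ij}$, the vector

$$g(s,r,s_{-ij})-g(s',r,s_{-ij})-g(s,r',s_{-ij})+g(s',r',s_{-ij})$$

is not orthogonal to $V_i$. Likewise, $y\to x$ if and only if one of the same vectors is not orthogonal to $V_j$. So $V_i\subseteq V_j$ would produce a cycle. ∎

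With independent beliefs, let $J(x)$ be the set of agents whose belief blocks occur in $F_x$. It is non-empty and does not contain the owner of $x$. If $x\to y$, it contains the owner of $y$.

**Claim B.2.** *Suppose beliefs are independent. Let $x_d\to\dots\to x_1$ be a walk, with owners $i_d,\dots,i_1$. Suppose $V_{i_\ell}=V$ for all $\ell<d$, and $V_{i_d}\subseteq V$. Then for every $\ell\le d$:*

1. *$i_d\notin J(x_\ell)$;*
2. *if $V_{i_d}=V$, there is $h\le d$ such that $F_{x_h}$ divides $D_{x_d}$ and $J(x_\ell)\subseteq J(x_h)$.*

*Proof.* Write $F_\ell,D_\ell,J_\ell$ for $F_{x_\ell},D_{x_\ell},J(x_\ell)$, and $\partial_\ell$ for the derivative in the $x_\ell$-direction. Put

$$G(u,p_1,\dots,p_n)=\sum_s \big(u\cdot g(s)\big)\prod_jp_j(s_j).$$

Then $D_\ell$ is $\partial_\ell G$, with $u$ restricted to $V_{i_\ell}$.

We use induction on $d$. Both assertions are immediate for $\ell=d$, which covers $d=1$. Let $\ell<d$. By induction there is $h\leq d-1$ such that $J_\ell\subseteq J_h$ and $D_{d-1}=F_hQ$ for some polynomial $Q$.

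Write $D_d=F_dQ'$. Since $x_d\to x_{d-1}$, the block of agent $i_{d-1}$ occurs in $F_d$ and not in $Q'$. Because derivatives commute, we have, for $u\in V_{i_d}$,

$$\partial_d(F_hQ)=\partial_d\partial_{d-1}G=(\partial_{d-1}F_d)\,Q'\not\equiv0.\tag{3}$$

Suppose $i_d\in J_h$. Then $Q$ is free of the block of $i_d$, and (3) implies $\partial_dF_h\not\equiv0$. This gives an arrow $x_h\to x_d$, and hence a cycle. Therefore $i_d\notin J_h$, which proves the first assertion.

If $V_{i_d}=V$, equation (3) now becomes the polynomial identity

$$F_h\,\partial_dQ=(\partial_{d-1}F_d)\,Q'.$$

Since $F_h$ is irreducible, it divides one of the two non-zero factors on the right. If it divides $Q'$, it divides $D_d$, and the second assertion holds with the index $h$. If it divides $\partial_{d-1}F_d$, then $J_h\subseteq J_d$, and the assertion holds with the index $d$. ∎

**Claim B.3.** *No walk has more than $d^*$ vertices.*

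*Proof.* With correlated beliefs and a chain of spans, Claim B.1 shows that the owner's span strictly decreases along each arrow. This gives the bounds in the first column.

Now let beliefs be independent, and consider a walk that satisfies the hypothesis of Claim B.2. Choose $i_0\in J(x_1)$. Then $i_{\ell-1}\in J(x_\ell)$ for all $\ell\geq1$. Applying that claim to each of the walks $x_h\to\dots\to x_1$ shows that $i_0,\dots,i_d$ are distinct. Hence $d\le n-1$. This settles the case of equal spans.

Finally, suppose that $V_o\subsetneq V$ and that all other spans equal $V$. Consider any walk $x_d\to\dots\to x_1$. Suppose agent $o$ owns $x_a$ and $x_b$, with $a<b$, and no switch between them. Then $b\geq a+2$ and $o\in J(x_{a+1})$, contradicting Claim B.2 for the walk $x_b\to\dots\to x_{a+1}$.

So $o$ owns at most one switch on the walk. If she owns none, $d\le n-1$. If she owns $x_a$, the walk $x_a\to\dots\to x_1$ satisfies the hypothesis of Claim B.2. So does the remainder $x_d\to\dots\to x_{a+1}$, if it is non-empty. Thus $d\le2n-2$. ∎

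Theorem 1 and Claim B.3 prove part 1 of Theorem 2.

For part 2 we build mechanisms from binary decisions $b_0,\dots,b_k\in\{-1,1\}$. Decision $b_\ell$ belongs to agent $i_\ell$, where $i_\ell\neq i_{\ell-1}$. A strategy specifies all of an agent's decisions. An agent without decisions has one strategy.

**Claim B.4.** *Suppose such a mechanism is trim. Suppose each agent's expected utility is, up to a positive constant factor and a term that she cannot affect, the sum of $b_\ell c_\ell(u,p)$ over her own decisions. Assume:*

1. *Each $c_\ell$ is a non-negative function times a function only of $u$ and of the distribution of the other agents' decisions with index below $\ell$.*
2. *For each $\ell\geq1$, there are $u\in\mathbf U_{i_\ell}$ and pure strategies of the agents other than $i_\ell$ and $i_{\ell-1}$ such that $b_{\ell-1}c_\ell$ has the same non-zero sign for all pure strategies of $i_{\ell-1}$.*

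*Then the depth is $k$.*

*Proof.* If an agent's best response is unique, each of her coefficients $c_\ell$ is non-zero and has the sign of $b_\ell$. The first assumption thus implies, by induction on $m$, that $\sim_m$-related strategies agree on all decisions with index at most $m$. So $\sim_k$ is discrete.

Next, each $i_\ell$ has two $\sim_{\ell-1}$-related strategies that differ in $b_\ell$. This is trivial for $\ell=0$. Given such strategies for $i_{\ell-1}$, the second assumption provides a utility function and two point beliefs, related by $\equiv_{\ell-2}$, at which $c_\ell$ has opposite signs. Applying (2) gives the required strategies of $i_\ell$. So $\sim_{k-1}$ is not discrete. ∎

**Completing the proof of Theorem 2.** We use outcome functions $g(b)=\bar g+\varepsilon\Gamma(b)$. Here $\bar g$ is the uniform lottery, the coordinates of $\Gamma(b)\in\mathbb R^A$ sum to zero, and $\varepsilon>0$ is small.

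Given $i_0$, choose a vector $w$ whose coordinates sum to zero, such that $u\cdot w$ takes both signs on $\mathbf U_{i_0}$ and $w$ is not orthogonal to any $V_j$. This is possible because all spans have dimension at least three. Among vectors whose coordinates sum to zero, the first requirement defines a non-empty open set, and the second excludes finitely many proper subspaces. Note also that the coordinates of any vector orthogonal to a span sum to zero.

For depth zero, take $\Gamma=b_0w$. For positive depths we use four constructions, in which $\mathbb E$ denotes expectation under the deciding agent's belief.

*(a) Either regime.* Suppose $V_{i_\ell}\not\subseteq V_{i_{\ell-1}}$ for all $\ell\geq2$, and let $i_0$ be any agent other than $i_1$. Choose $w_\ell$ orthogonal to $V_{i_{\ell-1}}$ but not to $V_{i_\ell}$, and put

$$\Gamma=(2+b_1)b_0w+\sum_{\ell=2}^kb_\ell b_{\ell-1}w_\ell.$$

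Agent $i_{\ell-1}$ does not care about the term containing $w_\ell$. With $w_1=w$, we obtain

$$c_0=(u\cdot w)\,\mathbb E[2+b_1],\qquad c_\ell=(u\cdot w_\ell)\,\mathbb E[b_{\ell-1}]\quad(\ell\geq1).$$

For a chain with $r$ distinct members and $k\le r$, choose $i_1,\dots,i_k$ with strictly increasing spans. If two spans are not nested, let these two agents alternate, for any $k$. This covers the first column and the last row of the table.

*(b) Independent beliefs and $k\le n-1$.* Let $i_0,\dots,i_k$ be distinct. Define $H_{-1}=1$ and

$$H_\ell(b_0,\dots,b_\ell)=(2+b_\ell)\,H_{\ell-1}(b_0,\dots,b_{\ell-1})-2.$$

If all arguments but the last equal $1$, then $H_\ell$ equals its last argument. Put $\Gamma=H_kw$. By independence,

$$c_\ell=(u\cdot w)\,\mathbb E[H_{\ell-1}]\prod_{h>\ell}\mathbb E[2+b_h].$$

*(c) Independent beliefs, the second row, and $n\le k\le2n-2$.* Let $o$ be the agent with the smaller span. Let $i_0,\dots,i_{n-1}$ list all agents, with $i_{n-1}=o$, and let $i_n,\dots,i_k$ be distinct agents other than $o$. Choose $w'$ orthogonal to $V_o$ but not to $V$. Put

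$$\Gamma=H_{n-1}(b_0,\dots,b_{n-1})\,w+H_{k-n+1}(b_{n-1},\dots,b_k)\,w'.$$

Each agent has at most one decision in each term. The only decision common to both terms belongs to $o$, who does not care about the second. Hence $c_\ell$ is given by the formula in (b), applied to the first term for $\ell\le n-1$ and to the second for $\ell\geq n$.

*(d) Independent beliefs, the third row, and any $k$.* At least two agents have spans below the largest one, so we may assume $V_2\subseteq V_3\subsetneq V_1$. Give the odd decisions to agent 1, and the even decisions alternately to agents 2 and 3. Choose $w'$ orthogonal to $V_3$ and $u^1\in\mathbf U_1$ such that $u^1\cdot w'>|u^1\cdot w|$. With $b_{k+1}=0$, put

$$\Gamma=b_0w+\sum_{\ell\le k,\ \ell\text{ odd}}(2+b_{\ell+1})\,b_\ell\,(w+b_{\ell-1}w').$$

Agents 2 and 3 do not care about $w'$. Thus $c_0=u\cdot w$, and $c_\ell=(u\cdot w)\,\mathbb E[b_{\ell-1}]$ for even $\ell\geq2$. For odd $\ell$, the variables $b_{\ell-1}$ and $b_{\ell+1}$ are independent, so

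$$c_\ell=\mathbb E[2+b_{\ell+1}]\,\big(u\cdot w+\mathbb E[b_{\ell-1}]\,u\cdot w'\big).$$

It remains to check the hypotheses of Claim B.4. The first assumption can be read off the formulas. For the second, choose $u$ not orthogonal to any vector appearing in the agent's coefficients, except that agent 1 in (d) takes $u^1$. Set all decisions of the agents other than $i_\ell$ and $i_{\ell-1}$ to $1$.

For trimness, fix a strategy of an agent and choose $u$ in the same way. If she owns $b_0$, also give $u\cdot w$ the desired sign of $b_0$. For each of her decisions with $\ell\geq1$, set $b_{\ell-1}$ so that $c_\ell$ has the desired sign of $b_\ell$, and set the remaining opposing decisions to $1$. These requirements do not conflict, because the signs of her coefficients depend on disjoint sets of opposing decisions. The strategy is the unique best response to this point belief.

Finally, let two agents have one decision each, and put $\Gamma=b_0b_1w$. This mechanism is trim. For $u\cdot w\ne0$, each agent's unique best response changes with the other's decision. By induction, her two strategies are related by every $\sim_m$, so the depth is infinite. ∎

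## Appendix C. Proof of Theorem 3

The following fact is contained in [3, Claim A.3], which builds on Börgers [2]. We include a direct proof.

**Claim C.1.** *For each admissible ordering of agent $i$, there is a representation $\hat u$ with the following property. Every strategy that is undominated for some representation of the ordering is the unique best response for $\hat u$ to some strategic belief.*

*Proof.* Let $\rho(a)$ be the position of $a$, counted from the top. Take $K>|S_{-i}|$ and $\hat u(a)=-K^{\rho(a)}$. Given an undominated strategy $s$, put weight $K^{-\rho(g(s,s_{-i}))}$ on $s_{-i}$. The weighted utility of $s$ is $-|S_{-i}|$.

Any other strategy neither duplicates nor dominates $s$, so it yields a strictly worse outcome against some $s_{-i}$. That term contributes at most $-K$, and all other terms are negative. ∎

Hence the mechanism is trim. Moreover, $UD_i(u)$ is contained in a single $\sim_0$-class, which depends only on the ordering that $u$ represents.

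*(1) implies (2).* A strategically simple mechanism is $1$-simple.

*(2) implies (3).* By induction, the sets $Z_i^m(t)$ are non-empty and decreasing in $m$, and are the same for types that agree to order $m$. Types that agree to order $k$ therefore have the same $(k-1)$-compatible beliefs.

Choose $\sigma_i(t)$ as in Definition 5, making the same choice for types that agree to order $k$. Then $\sigma_i(t)\in Z^k_i(t)\subseteq Z_i^{k-1}(t)$ for all types. So $p^\sigma(t)$ is $(k-1)$-compatible with $t$, and $\sigma$ is an equilibrium of order $k$.

To verify full range, we show that every strategy belongs to $Z^m_i(t)$ for some $t$. For $m=0$ this is one of the conventions. Suppose it holds for $m$, and let $s$ be the unique best response at $(u,p)$. By completeness, there is a type $t$ with utility function $u$ with which $p$ is $m$-compatible. A unique best response is undominated, so $s\in Z_i^{m+1}(t)$. For $m=k-1$, the type just constructed must have $\sigma_i(t)=s$.

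*(3) implies (4).* All spans equal $\mathbb R^A$, so this follows from part 1 of Theorem 2.

*(4) implies (1).* The relation $\sim_1$ is discrete. Fix $i$, $u$, and a Borel probability measure $\mu$ on $\mathbf U_{-i}$. By the observation following Claim C.1, all strategic beliefs compatible with $\mu$ are related by $\equiv_0$. By equation (2), $\beta_i(u,\cdot)$ takes the same value $s$ on all of them. So $s$ is a common best response.

Among the mixed strategies that do at least as well as $s$ against every $s_{-i}$, choose one that maximizes the sum of utilities over $s_{-i}$. It is undominated, and so is every pure strategy in its support. Each of these pure strategies is a best response wherever $s$ is one. This proves strategic simplicity.

Finally, if $\sim_0$ is discrete, equation (2) shows that $\beta_i(u,\cdot)$ is constant, so its value is a dominant strategy. Conversely, if every utility function has a dominant strategy, any two unique best responses for the same utility function coincide, and $\sim_0$ is discrete. ∎

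## Appendix D. Proofs of Proposition 1 and Corollary 1

*Proof of Proposition 1.* Let $b_\ell$ be the decision of agent $n-\ell$, for $0\le\ell\le n-1$. With independent beliefs, agent $i$'s gain from stopping is the probability that all earlier agents pass, multiplied by a function of $u$ and of her belief about later agents. This is the first assumption of Claim B.4.

For $i<n$, choose $u(a_{i+1})>u(a_i)>u(a_{i+2})$. Let all earlier agents pass, and let agent $i+2$, if there is one, stop. Then agent $i$ strictly prefers to pass if $i+1$ stops, and to stop if $i+1$ passes. This verifies the second assumption and shows that both of her strategies are sometimes unique best responses. The same is true of agent $n$, who may rank $a_n$ and $a_{n+1}$ either way.

These are point beliefs, so the mechanism is trim in both regimes. By Claim B.4, its depth with independent beliefs is $n-1$.

By induction, the relation $\sim_m$ for correlated beliefs contains the one for independent beliefs. The depth with correlated beliefs is therefore at least $n-1$. If $n\geq3$, Theorem 2 implies that it is infinite. ∎

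*Proof of Corollary 1.* Delete the strategies that $\sigma$ does not use, and then identify duplicates. Because the spans are equal, replacing a strategy by a duplicate changes no agent's utility. Thus $\sigma$ induces a full-range equilibrium of finite order in a mechanism without duplicates. By Claims A.1 and A.3, its dependence graph has no cycle. By Claims B.3 and A.3, $\sim_{d^*}$ is discrete.

Types in $T_i'$ still have unique best responses, and their strategies have not been identified with any others. We claim that two such types that agree to order $m$ play $\sim_m$-related strategies. This is trivial for $m=-1$. If it holds for $m$, then two types in $T'_i$ that agree to order $m+1$ have the same utility function and strategic beliefs related by $\equiv_m$. Their unique best responses are thus related by $\sim_{m+1}$. Taking $m=d^*$ completes the proof. ∎
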